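\documentclass[10pt,oneside,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\schur}{sc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title[Trapezoidal rules and semidefinite approximations]
{Trapezoidal rules and semidefinite approximations of doubly logarithmic
size for fractional powers of operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many linear matrix inequalities are needed to approximate a
fractional power with real exponent $\alpha\in(0,1)$. For $1/4<\alpha<3/4$ we
show that the step of the single-exponential trapezoidal rule can be halved,
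exactly, by taking Schur complements. It follows that for every fixed
$\alpha\in(0,1)$ the weighted geometric mean of two positive operators $A,B$
is approximated within $\eps(A+B)$ by $\mathcal{O}(\ln\ln(1/\eps))$
inequalities with real $2\times2$ coefficients, whatever the dimension and the
spectra. For scalars this is a second-order cone approximation of the power
cone. We also determine the least number of such inequalities up to absolute
constant factors, for all $\alpha$ and all $\eps\le\min(\alpha,1-\alpha)$. It
depends on the rational approximations of $\alpha$, and it has order
$\ln\ln(1/\eps)$ for every irrational $\alpha$ that is not a Liouville number.
\end{abstract}

\maketitle

\section{Introduction}

This work deals with the description of fractional powers by linear matrix
inequalities. Let $\alpha\in(0,1)$ and let $A,B$ be positive definite
operators on a Hilbert space $\mathcal{H}$, by which we mean bounded,
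self-adjoint, positive and invertible. We consider the weighted geometric mean
\begin{equation}\label{mean}
A\#_{\alpha}B=A^{1/2}\bigl(A^{-1/2}BA^{-1/2}\bigr)^{\alpha}A^{1/2}.
\end{equation}
It extends to semidefinite arguments. In particular, if $\mathcal{I}$ is the
identity and $\mathcal{L}$ is a possibly unbounded self-adjoint operator with
spectrum in $[1,+\infty)$, then
$\mathcal{I}\#_\alpha\mathcal{L}^{-1}=\mathcal{L}^{-\alpha}$. We write
$\preceq$ for the order of self-adjoint operators, and we set
$\mu=\min(\alpha,1-\alpha)$.

The inequality $Y\preceq A\#_\alpha B$ defines a convex cone, which occurs in
optimization problems involving $\ell_p$ norms, quantum R\'enyi divergences
and Lieb's concave trace function \cite{Li}. For $\alpha=p/q$ it is described
exactly by $\mathcal{O}(\ln q)$ inequalities with $2\times2$ block structure;
see \cite{BN} for scalars and \cite{Sa,HNS,FS} for matrices. For irrational
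$\alpha$ it is not semialgebraic and can only be approximated. Rounding the
exponent gives accuracy $\eps$ with $\mathcal{O}(\ln(1/\eps))$ inequalities.
Another possibility is to spend one inequality for each pole of a rational
approximation \cite{FF}, and on the whole cone this takes
$\ln^2(1/\eps)$ of them, up to a constant, by Stahl's theorem \cite{St}. The
closest earlier work is that of Fawzi, Saunderson and Parrilo \cite{FSP}. On
compact intervals they reach size $\mathcal{O}(\sqrt{\ln(1/\eps)})$ for the
logarithm, and doubly logarithmic size for functions which, like the
arithmetic-geometric mean, are invariant under a quadratically convergent
iteration of means. We know of no earlier doubly logarithmic bound for
irrational powers, even for scalars.

Our construction is based on the formula
\begin{equation}\label{int}
z^{\alpha}=\frac{\sin(\alpha\pi)}{\pi}\int_{-\infty}^{+\infty}g_z(s)\,ds,
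\qquad g_z(s)=\frac{z\,e^{\alpha s}}{z+e^{s}},\qquad z>0.
\end{equation}
With $z=1/\lambda$ and $s=2x$ this is the single-exponential (SE) form of the
integral for $\lambda^{-\alpha}$, to which the trapezoidal rule is applied by
Bonito and Pasciak \cite{BP} and by Aceto and Novati \cite{AN}. The rule needs
a number of nodes of order $\ln^2(1/\eps)$. We show that the nodes do not have
to be treated one at a time: when $1/4<\alpha<3/4$, four Schur complements
turn four staggered rules into four staggered rules with half the step. This
operation is monotone and concave, so it can be repeated inside a semidefinite
program. For all $\alpha,\eps\in(0,1)$ we obtain an approximation of
(\ref{mean}) with error at most $\eps(A+B)$, described by at most
\begin{equation}\label{size}
8\log_2\ln\frac{20}{\eps}+5\log_2\frac1\mu+13
\end{equation}
inequalities with real $2\times2$ coefficients (Theorem \ref{upper}).

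We then prove that, for $0<\eps\le\mu$, the least number of such inequalities
lies between two absolute constant multiples of $\ln H(\alpha,\eps)$, where
\begin{equation}\label{H}
H(\alpha,\eps)=\frac1\mu+\min_{p,q}\left\{q+\ln\left(1+
\frac{|\alpha-p/q|}{\eps}\right)\right\}
\end{equation}
and the minimum is over the integers $q\ge1$, $0\le p\le q$ (Theorem
\ref{main}). The lower bound already holds for scalars, and it allows blocks
of any order if the size is measured by the total number of their entries. As
a consequence, the order $\ln\ln(1/\eps)$ in (\ref{size}) cannot be lowered
for any irrational $\alpha$.

Doubling a degree at constant cost is an old idea. It underlies the polyhedral
approximation of the disk in \cite{BN2} and the optimally scaled Newton
iteration for the square root \cite{Ru}, and it is used for $p$th roots in
\cite{GN}. The point here is to achieve it for irrational exponents, with
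operations that preserve operator concavity.

Section \ref{sec2} collects the facts on semidefinite representations that we
need. In Section \ref{sec3} we prove the halving identity and derive the error
estimates, first for scalars and then for operators. Section \ref{sec4}
determines the minimal size, and Section \ref{sec5} discusses the scope of the
results.

\section{A general representation result}\label{sec2}

The material of this section is essentially known
\cite{AT,KA,BN,Sa,FS}, and we include the short proofs in the form we use.
For a continuous $f:(0,+\infty)\to(0,+\infty)$ let
\[
\PP_f(A,B)=A^{1/2}f(Z)A^{1/2},\qquad Z=A^{-1/2}BA^{-1/2}.
\]

\begin{definition}\label{def1}
A representation of $f$ of size $N$ is a system of $N$ inequalities
\[
C_{i}^{A}\otimes A+C_{i}^{B}\otimes B+C_{i}^{Y}\otimes Y
+\sum_{j=1}^{m}C_{ij}\otimes X_j\succeq0,\qquad i=1,\dots,N,
\]
with real symmetric $2\times2$ coefficients and the following property. For
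every $\mathcal{H}$, all positive definite $A,B$ and every bounded
self-adjoint $Y$, the system has a bounded self-adjoint solution
$X_1,\dots,X_m$ if and only if $Y\preceq\PP_f(A,B)$.
\end{definition}

For $n\times n$ matrices each inequality has order $2n$, and for $n=1$ it is
a three-dimensional second-order cone constraint. An inequality such as
$Y\preceq X_j$ is brought to this form by padding with zeros. A congruence with
$A^{-1/2}$ shows that it is enough to verify the definition for
$A=\mathcal{I}$, $B=Z$.

The Schur complement of a real positive definite $2\times2$ matrix $M$ is
\begin{equation}\label{sc}
\schur(M)=m_{11}-\frac{m_{12}^2}{m_{22}}
=\min_{\xi\in\mathbb{R}}\,(1,\xi)M(1,\xi)^{T}.
\end{equation}
By the last expression, it is positive, monotone in $M$ and homogeneous of
degree one.

\begin{definition}\label{def2}
A chain of length $m$ is a sequence of functions on $(0,+\infty)$, starting
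with $f_{-1}(z)=1$ and $f_0(z)=z$, in which each $f_i$, $1\le i\le m$, has one
of the following forms:
\begin{enumerate}
\item[(a)] $f_i=\schur\bigl(\sum_{j<i}C_{ij}f_j\bigr)$, where the $C_{ij}$ are
real positive semidefinite $2\times2$ matrices with positive definite sum;
\item[(b)] $f_i=\sqrt{f_jf_l}$, where $j,l<i$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{chain}
Every member of a chain of length $m$ has a representation of size $m+1$.
\end{proposition}

\begin{proof}
Put $X_{-1}=A=\mathcal{I}$ and $X_0=B=Z$. For $1\le i\le m$ we impose
\begin{equation}\label{lmi}
\sum_{j<i}C_{ij}\otimes X_j-\begin{pmatrix}X_i&0\\0&0\end{pmatrix}\succeq0
\qquad\text{or}\qquad
\begin{pmatrix}X_j&X_i\\X_i&X_l\end{pmatrix}\succeq0,
\end{equation}
in case (a) or (b), respectively.

Suppose first that $X_j=f_j(Z)$ for all $j<i$. In case (a) the lower right
block is positive definite, so (\ref{lmi}) is equivalent to
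$X_i\preceq f_i(Z)$. In case (b) it is equivalent to
\[
\bigl(X_j^{-1/2}X_iX_j^{-1/2}\bigr)^2\preceq X_j^{-1/2}X_lX_j^{-1/2}.
\]
This holds for $X_i=f_i(Z)$, and it implies $X_i\preceq f_i(Z)$ because the
square root is operator monotone. In particular, $X_i=f_i(Z)$, $1\le i\le m$,
solves the system.

Now take any solution. The earlier variables enter (\ref{lmi}) with positive
semidefinite coefficients, so the inequality remains true when they are
increased. By induction we get $X_i\preceq f_i(Z)$ for all $i$. To represent
$f_i$ it only remains to add the inequality $Y\preceq X_i$.
\end{proof}

Since a solution of (\ref{lmi}) remains a solution when $A$ and $B$ increase,
each $\PP_{f_i}$ is monotone. For semidefinite $A,B$ it is defined as the
decreasing strong limit of
$\PP_{f_i}(A+\delta\mathcal{I},B+\delta\mathcal{I})$ for $\delta\to0^+$. These
limits solve (\ref{lmi}) and bound every solution from above. The
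representation of a chain is therefore valid for semidefinite $A,B$ too.

\begin{proposition}\label{rat}
For integers $0<p<q$, the function $z^{p/q}$ has a representation of size at
most $2\lceil\log_2q\rceil+1$.
\end{proposition}

\begin{proof}
Let $l=\lceil\log_2q\rceil$, $\rho=p/q$, $A=\mathcal{I}$ and $B=Z$. Label the
$2^l$ leaves of a complete binary tree, from left to right, $q-p$ times with
$A$, $p$ times with $B$, and $2^l-q$ times with a variable $X$. A node whose
leaves all have the same label receives that label. There are at most two
other nodes on each of the $l$ inner levels. The root receives the label $X$,
and each of the rest receives a new variable. At each of these nodes we impose
the second inequality in (\ref{lmi}), with the labels of its children on the
diagonal. Finally we require $Y\preceq X$.

Let $t_B$ and $t_X$ be the fractions of leaves below a node that carry $B$ and
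$X$. At the root $t_B+\rho t_X=\rho$, so the values $Z^{t_B+\rho t_X}$ give a
solution with $X=Z^\rho$. Conversely, any solution satisfies
$X\preceq cZ^\rho$ for some $c\ge1$. Going up the tree, we find that each
label is at most $c^{t_X}Z^{t_B+\rho t_X}$, and hence
$X\preceq c^{1-q/2^l}Z^\rho$. Repeating this argument gives
$X\preceq Z^\rho$ in the limit.
\end{proof}

\section{The single-exponential trapezoidal rule}\label{sec3}

We denote the untruncated trapezoidal rule for (\ref{int}), with step $h>0$
and offset $b\in\mathbb{R}$, by
\[
T_{h,b}(z)=\frac{\sin(\alpha\pi)}{\pi}\,h\sum_{\ell=-\infty}^{+\infty}
g_z(b+\ell h).
\]
The series defines a meromorphic function on $\mathbb{C}\setminus\{0\}$, which
is positive for $z>0$. Its poles are the points $-e^{b+\ell h}$, and they are
simple. Directly from the definition,
\begin{equation}\label{scal}
T_{h,b+h}=T_{h,b},\qquad
T_{h,b+a}(e^{a}z)=e^{\alpha a}\,T_{h,b}(z),\quad a\in\mathbb{R}.
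\end{equation}

\subsection{The discretization error}

For $z>0$ and real $\xi$, Euler's beta integral gives
\[
\int_{-\infty}^{+\infty}g_z(s)e^{i\xi s}\,ds
=\frac{\pi z^{\alpha+i\xi}}{\sin(\pi(\alpha+i\xi))}.
\]
Since $g_z$ is a Schwartz function, Poisson summation applies and yields
\[
z^{-\alpha}T_{h,b}(z)=\sum_{k\in\mathbb{Z}}
\frac{\sin(\alpha\pi)}{\sin(\pi(\alpha+2\pi ik/h))}\,
\bigl(ze^{-b}\bigr)^{2\pi ik/h}.
\]
We have $|\sin(x+iy)|\ge\sinh|y|$. Hence, for $h\le\pi^2$ and
$\omega=e^{-2\pi^2/h}\le e^{-2}$,
\begin{equation}\label{disc}
\left|z^{-\alpha}T_{h,b}(z)-1\right|
\le\sum_{k\ge1}\frac{4\omega^k}{1-\omega^{2k}}
\le\frac{4\omega}{(1-\omega)(1-\omega^2)}\le5e^{-2\pi^2/h},\qquad z>0.
\end{equation}
After the substitution $s=2x$, this is the exponent given by the strip of
half-width $\pi/2$ used in \cite{AN}.

\subsection{The poles and the zeros of the rule}

The rule is determined by its poles and its scaling law.

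\begin{lemma}\label{rigid}
Let $F$ be meromorphic on $\mathbb{C}\setminus\{0\}$ and satisfy
$F(e^hz)=e^{\alpha h}F(z)$. If $F$ has at most simple poles at the points
$-e^{b+\ell h}$, $\ell\in\mathbb{Z}$, and no other poles, then $F$ is a
constant multiple of $T_{h,b}$.
\end{lemma}

\begin{proof}
Subtract from $F$ a multiple of $T_{h,b}$ so as to remove the pole at $-e^b$.
By (\ref{scal}) the difference obeys the same scaling law, so it has no poles
at all. Its Laurent coefficients satisfy $c_k(e^{kh}-e^{\alpha h})=0$, and
they vanish because $\alpha$ is not an integer.
\end{proof}

Consider now the product
\[
\theta_h(z)=\prod_{\ell\ge0}\bigl(1+e^{-\ell h}z\bigr)
\prod_{\ell\ge1}\bigl(1+e^{-\ell h}z^{-1}\bigr).
\]
It is holomorphic on $\mathbb{C}\setminus\{0\}$, its zeros are the simple
zeros $-e^{\ell h}$, $\ell\in\mathbb{Z}$, and
\begin{equation}\label{theta}
\theta_h(e^hz)=e^hz\,\theta_h(z).
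\end{equation}
By (\ref{theta}) and Lemma \ref{rigid}, the quotient
$\theta_h(e^{\alpha h-b}z)/\theta_h(e^{-b}z)$ is a positive multiple of
$T_{h,b}(z)$. This is Kronecker's identity, a special case of Ramanujan's
${}_1\psi_1$ sum \cite[Section 5.2]{GR}.

It follows that $T_{h,b}(-e^s)$ changes sign exactly at the poles
$s=b+\ell h$ and at the zeros $s=b-\alpha h+\ell h$. Moreover it tends to
$-\infty$ as $s\to b^-$. Therefore
\begin{equation}\label{sign}
T_{h,b}\bigl(-e^{b+th}\bigr)\ \text{is finite and}\
\begin{cases}
\text{negative}&\text{if }\dist(t+\alpha/2,\mathbb{Z})<\alpha/2,\\
\text{positive}&\text{if }\dist(t+\alpha/2,\mathbb{Z})>\alpha/2.
\end{cases}
\end{equation}

\subsection{Halving the step}

Two interlaced rules with step $2h$ average to one rule with step $h$. This
also halves the number of available rules, so $k$ such steps require $2^k$
rules at the start. The next theorem keeps their number constant, by producing
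rules on new grids.

\begin{theorem}\label{halve}
Let $1/4<\alpha<3/4$, $h>0$, $b\in\mathbb{R}$ and $b'=b+(1/8-\alpha/2)h$. For
each $i\in\{0,1,2,3\}$ there are real positive semidefinite $2\times2$
matrices $C_{i0},\dots,C_{i3}$, with positive definite sum, such that
\begin{equation}\label{key}
T_{h,\,b'+ih/4}(z)=\schur\Bigl(\sum_{j=0}^{3}C_{ij}\,T_{2h,\,b+jh/2}(z)\Bigr),
\qquad z>0.
\end{equation}
\end{theorem}

\begin{proof}
Write $U_j=T_{2h,\,b+jh/2}$. These four functions have pairwise disjoint sets
of poles. For $j=0,1$ let
\[
\Sigma_j=\tfrac12(U_j+U_{j+2})=T_{h,\,b+jh/2},\qquad
\Delta_j=\tfrac12(U_j-U_{j+2}).
\]
By (\ref{scal}),
\begin{equation}\label{par}
\Sigma_j(e^hz)=e^{\alpha h}\Sigma_j(z),\qquad
\Delta_j(e^hz)=-e^{\alpha h}\Delta_j(z).
\end{equation}
Fix $i$, and put $c'=b'+ih/4$, $c=b'+(1-i)h/4$ and $\zeta=-e^{c}$. Then
\begin{equation}\label{sum}
c+c'=2b+(1/2-\alpha)h,\qquad c'-c\notin h\mathbb{Z}.
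\end{equation}

\emph{The coefficients.} For $t=(c-b)/h$, the number $t+\alpha/2$ is an odd
multiple of $1/8$. The distances of $t+\alpha/2$ and $t-1/2+\alpha/2$ from
$\mathbb{Z}$ are thus $1/8$ and $3/8$, in some order. Since
$1/8<\alpha/2<3/8$, formula (\ref{sign}) shows that $\Sigma_0(\zeta)$ and
$\Sigma_1(\zeta)$ are finite, nonzero and of opposite signs. In particular
$\zeta$ is not a pole of any $U_j$. For $j=0,1$ let
$w_j=1/|\Sigma_j(\zeta)|$, and choose real numbers $a_0,a_1$, not both zero,
such that
\[
w_0a_0\Delta_0(\zeta)+w_1a_1\Delta_1(\zeta)=0.
\]
Set $w_{j+2}=w_j$ and $a_{j+2}=-a_j$, and define
\[
W_m=\sum_{j=0}^{3}w_ja_j^{m}U_j\quad(m=0,1,2),\qquad
F=W_2-\frac{W_1^2}{W_0}.
\]
The functions $W_0$ and $W_2$ are combinations of $\Sigma_0,\Sigma_1$, while
$W_1$ is a combination of $\Delta_0,\Delta_1$. By (\ref{par}) we have
$F(e^hz)=e^{\alpha h}F(z)$. By construction $W_0$ and $W_1$ vanish at $\zeta$,
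and hence at all the points $-e^{c+\ell h}$.

\emph{The old poles.} The function $F$ does not change if the same number is
subtracted from $a_0,\dots,a_3$. If we subtract $a_j$, then $U_j$ disappears
from $W_1$ and $W_2$. At a pole of $U_j$ these two functions are then regular,
while $W_0$ has a pole because $w_j>0$. Thus $F$ is regular at every pole of
$U_0,\dots,U_3$.

\emph{The new poles.} The remaining poles of $F$ are among the zeros of $W_0$.
To locate these, consider
\[
E(z)=W_0(z)\,
\frac{\theta_h(e^{-b}z)\,\theta_h(e^{-b-h/2}z)}
{\theta_h(e^{-c}z)\,\theta_h(e^{-c'}z)}.
\]
By (\ref{theta}), (\ref{par}) and (\ref{sum}), $E(e^hz)=E(z)$. The numerator
cancels the poles of $W_0$, and $W_0$ vanishes at the zeros of
$\theta_h(e^{-c}z)$. So $E(e^u)$ is an elliptic function of $u$, with periods
$h$ and $2\pi\sqrt{-1}$, that has at most one simple pole in a period
parallelogram. It is therefore constant, and the constant is nonzero because
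$W_0(1)>0$. Hence the zeros of $W_0$ are simple and lie at the points
$-e^{c+\ell h}$ and $-e^{c'+\ell h}$.

On the first of these two families $W_1$ vanishes too, so $F$ is regular
there. Lemma \ref{rigid} now gives $F=\gamma\,T_{h,c'}$ for some constant
$\gamma$. Finally, for $z>0$,
\[
F(z)=\schur\Bigl(\sum_{j=0}^3M_jU_j(z)\Bigr),\qquad
M_j=w_j\begin{pmatrix}a_j^2&a_j\\a_j&1\end{pmatrix}\succeq0.
\]
The vectors $(\pm a_0,1)$ and $(\pm a_1,1)$ span $\mathbb{R}^2$, so every
combination of the $M_j$ with positive coefficients is positive definite. Thus
$\gamma=F(1)/T_{h,c'}(1)>0$, and (\ref{key}) holds with $C_{ij}=M_j/\gamma$.
\end{proof}

\subsection{Error estimate for the scalar case}

Let $0<\eps<1$ and $\kappa\ge1$, and assume for the moment that
$1/3\le\alpha\le2/3$. We start from a step so large that two terms of each
rule are enough on $[1/\kappa,\kappa]$. Define
\[
h_0=8\ln\frac{20\kappa}{\eps},\quad b_0=\frac{h_0}{8},\qquad
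h_{m+1}=\frac{h_m}{2},\quad
b_{m+1}=b_m+\Bigl(\frac18-\frac\alpha2\Bigr)h_{m+1},
\]
and let $U_j^{(m)}=T_{h_m,\,b_m+jh_m/4}$ for $j=0,\dots,3$. Theorem
\ref{halve} provides matrices $C^{(m)}_{ij}$ such that
\begin{equation}\label{rec}
U_i^{(m+1)}=\schur\Bigl(\sum_{j=0}^3C_{ij}^{(m)}U_j^{(m)}\Bigr).
\end{equation}
With $s_j=(2j+1)h_0/8$, we introduce the truncated rules
\[
V_j^{(0)}(z)=\frac{\sin(\alpha\pi)}{\pi}\,h_0
\bigl(g_z(s_j)+g_z(s_j-h_0)\bigr),
\]
and we generate $V_j^{(m)}$ from them by the same recurrence (\ref{rec}).

Let $z\in[1/\kappa,\kappa]$, so that $s_j-h_0\le\ln z\le s_j$. Since
\[
\tfrac12\min\bigl(e^{\alpha s},ze^{-(1-\alpha)s}\bigr)\le g_z(s)
\le\min\bigl(e^{\alpha s},ze^{-(1-\alpha)s}\bigr),
\]
for $\ell\ge1$ we have
\[
g_z(s_j+\ell h_0)\le2e^{-\ell h_0/3}g_z(s_j),\qquad
g_z(s_j-h_0-\ell h_0)\le2e^{-\ell h_0/3}g_z(s_j-h_0).
\]
The neglected terms therefore add up to at most $2/(e^{h_0/3}-1)\le\eps/2$
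times the retained ones. This proves, for $m=0$,
\begin{equation}\label{trunc}
0<V_j^{(m)}\le U_j^{(m)}\ \text{ on }(0,+\infty),\qquad
V_j^{(m)}\ge\Bigl(1-\frac\eps2\Bigr)U_j^{(m)}\ \text{ on }[1/\kappa,\kappa].
\end{equation}
Because (\ref{sc}) is monotone and homogeneous, (\ref{trunc}) passes from $m$
to $m+1$. In other words, the recurrence does not amplify the truncation
error.

Let $k$ be the first index with $h_k\le2\pi^2/\ln(20/\eps)$. Then $k\ge1$,
$h_k\le\pi^2$, and
\begin{equation}\label{k}
2^k<\frac{h_0}{\pi^2}\ln\frac{20}{\eps}
\le\ln\frac{20\kappa}{\eps}\,\ln\frac{20}{\eps}.
\end{equation}
By (\ref{disc}), the relative error of $U_0^{(k)}$ is at most $\eps/4$.
Together with (\ref{trunc}), this shows that $r=V_0^{(k)}/(1+\eps/4)$
satisfies
\begin{equation}\label{rel}
0<r(z)\le z^\alpha\ \text{ for }z>0,\qquad
r(z)\ge(1-\eps)z^\alpha\ \text{ for }1/\kappa\le z\le\kappa.
\end{equation}
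Each of the eight initial terms has the form (a) of Definition \ref{def2},
since
\[
e^{(1-\alpha)s}g_z(s)=\frac{ze^s}{z+e^s}
=\schur\left(z\begin{pmatrix}1&1\\1&1\end{pmatrix}
+\begin{pmatrix}0&0\\0&e^s\end{pmatrix}\right).
\]
Positive factors, and the sums that define $V_j^{(0)}$, are absorbed in the
coefficient matrices. Hence $r$ belongs to a chain of length $4k+8$.

It remains to remove the restriction on $\alpha$. If $\alpha<1/3$, we choose
the integer $l\le\log_2(1/\mu)$ for which $2^l\alpha\in[1/3,2/3)$. We apply
the construction to the exponent $2^l\alpha$ and take $l$ successive square
roots of the result. These are steps of type (b), and they preserve
(\ref{rel}). If $\alpha>2/3$, we apply the map $f(z)\mapsto zf(1/z)$ to the
chain obtained for $1-\alpha$. It exchanges $1$ and $z$ and commutes with both
types of step, so it produces a chain of the same length for which (\ref{rel})
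holds.

By (\ref{k}) and Proposition \ref{chain}, we have proved the following.

\begin{proposition}\label{scalar}
For all $\alpha,\eps\in(0,1)$ and $\kappa\ge1$ there is a function $r$ that
satisfies (\ref{rel}) and has a representation of size at most
\[
4\log_2\left(\ln\frac{20\kappa}{\eps}\,\ln\frac{20}{\eps}\right)
+\log_2\frac1\mu+9.
\]
\end{proposition}

\subsection{Error estimate for operators}

A suitable choice of $\kappa$ removes the need for any spectral information.

\begin{theorem}\label{upper}
For all $\alpha,\eps\in(0,1)$ there is a function $r$, with a representation
of size at most (\ref{size}), such that
\begin{equation}\label{op}
0\preceq A\#_\alpha B-\PP_r(A,B)\preceq\eps(A+B)
\end{equation}
for all bounded positive semidefinite operators $A,B$ on any Hilbert space.
\end{theorem}

\begin{proof}
Take $\kappa=\eps^{-1/\mu}$ in Proposition \ref{scalar}. Then
$\ln(20\kappa/\eps)\le(2/\mu)\ln(20/\eps)$, which gives (\ref{size}). On
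$[1/\kappa,\kappa]$ we have $z^\alpha-r(z)\le\eps z^\alpha$, and outside this
interval $z^\alpha\le\eps\max(1,z)$. So $0\le z^\alpha-r(z)\le\eps(1+z)$ for
all $z>0$. The spectral theorem for $Z$ and a congruence with $A^{1/2}$ give
(\ref{op}) for definite $A,B$. The semidefinite case follows by taking limits.
\end{proof}

For $A=\mathcal{I}$ and $B=\mathcal{L}^{-1}$, the largest $Y$ allowed by the
system is within $2\eps$ of $\mathcal{L}^{-\alpha}$ in norm. For
$\mathcal{H}=\mathbb{C}$ we obtain a second-order cone approximation of the
power cone $|y|\le a^{1-\alpha}b^\alpha$. We note two more consequences.

\begin{corollary}
Fix $\alpha\in(0,1)$ and let $0<\eps\le1/4$.
\begin{enumerate}
\item[(i)] Let $K$ be an $n\times n$ matrix. On pairs of positive semidefinite
matrices, Lieb's function $\tr(K^*A^{1-\alpha}KB^\alpha)$ is approximated
within $\eps\tr(K^*AK+K^*KB)$ by a function whose hypograph is described by
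$\mathcal{O}(\ln\ln(1/\eps))$ linear matrix inequalities of order at most
$2n^2$.
\item[(ii)] Let $\mathcal{B}$ be the unit ball of the $\ell_{1/\alpha}$ norm
in $\mathbb{R}^d$. There is a set $\mathcal{K}$ with
$(1-2\eps)\mathcal{B}\subseteq\mathcal{K}\subseteq\mathcal{B}$ that is
described by $\mathcal{O}(d\ln\ln(d/\eps))$ three-dimensional second-order
cone constraints.
\end{enumerate}
Auxiliary variables are allowed, and the implied constants depend only on
$\alpha$.
\end{corollary}

\begin{proof}
(i) We use the reduction of \cite{FS}. The maps $L_A:X\mapsto AX$ and
$R_B:X\mapsto XB$ commute and are positive semidefinite for the trace inner
product. Lieb's function equals $\langle K,(L_A\#_\alpha R_B)K\rangle$, and
Theorem \ref{upper} applies to $L_A,R_B$.

(ii) Take $r$ from Proposition \ref{scalar} with $\kappa=d/\eps$. Let
$\mathcal{K}$ consist of the $x$ for which there are $u_i\ge\eps/d$ with
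$\sum u_i\le1$ and $|x_i|\le r(u_i)$. Then $\mathcal{K}\subseteq\mathcal{B}$
by (\ref{rel}). If $x\in\mathcal{B}$, the choice
$u_i=(1-\eps)|x_i|^{1/\alpha}+\eps/d$ gives $r(u_i)\ge(1-2\eps)|x_i|$.
\end{proof}

\section{The minimal size}\label{sec4}

We now consider all the functions $r$ such that
\begin{equation}\label{err}
|r(z)-z^\alpha|\le\eps(1+z),\qquad z>0.
\end{equation}
Let $N(\alpha,\eps)$ be the least size of a representation of such a function.
For the lower bound we admit a wider class of descriptions, which only have to
work for scalars.

\begin{definition}
A lift of a set $\mathcal{K}\subseteq\mathbb{R}^2$ is a description
\[
\mathcal{K}=\{(z,y):\ \text{there is }u\in\mathbb{R}^m\text{ with }
M_i(z,y,u)\succeq0\text{ for all }i\},
\]
where the $M_i$ are finitely many affine maps into real symmetric matrices of
orders $n_i$. Its size is $\sum n_i^2$. We denote by $S(\alpha,\eps)$ the
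least size of a lift for which $r(z)=\sup\{y:(z,y)\in\mathcal{K}\}$ satisfies
(\ref{err}).
\end{definition}

Taking $\mathcal{H}=\mathbb{C}$ and $A=1$ in Definition \ref{def1}, we see
that $1\le S(\alpha,\eps)\le4N(\alpha,\eps)$. In this section $C$ stands for
positive absolute constants, not always the same, and $H=H(\alpha,\eps)\ge3$
is given by (\ref{H}).

\subsection{Exponents close to a rational number}

Let $p,q$ attain the minimum in (\ref{H}), and set
\[
\rho=\frac pq,\qquad\delta=|\alpha-\rho|,\qquad
\eta=\frac{\mu^2\eps}{4(\eps+\delta)}.
\]
Then $\eta\le\mu/8$, $\delta\eta\le\mu^2\eps/4$ and $\ln(1/\eta)\le2H$.

If $\delta>\eta$, we have
$\ln(1/\eps)\le\ln(1+\delta/\eps)+\ln(1/\eta)\le3H$, and Theorem \ref{upper}
gives $N(\alpha,\eps)\le C\ln H$.

If $\delta\le\eta$, we write $\alpha=(1-t)\rho+t\beta$ with $t=\delta/\eta$
and $\beta=\rho\pm\eta$. Both $\rho$ and $\beta$ belong to $[\mu/2,1-\mu/2]$.
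For every $\gamma$ in this interval,
\[
\frac{1}{1+z}\,\frac{\partial^2z^\gamma}{\partial\gamma^2}
\le\max_{u\ge0}u^2e^{-\mu u/2}\le\frac{3}{\mu^2}.
\]
Let $r_\beta$ be given by Theorem \ref{upper} for the exponent $\beta$ and the
accuracy $\eta^2$, and let $r(z)=(1-t)z^\rho+t\,r_\beta(z)$. The remainder
formula for linear interpolation in the exponent gives
\[
\frac{|r(z)-z^\alpha|}{1+z}\le\frac{3\delta\eta}{2\mu^2}+t\eta^2
\le\frac{3\eps}{8}+\frac{\eps}{16}<\eps.
\]
To represent $r$ we impose $Y\preceq(1-t)Y_1+tY_2$, where
$Y_1\preceq A\#_\rho B$ and $Y_2\preceq\PP_{r_\beta}(A,B)$. By Proposition
\ref{rat} and Theorem \ref{upper}, each of these two conditions needs at most
$C\ln H$ inequalities. In both cases we arrive at the following bound.

\begin{proposition}\label{up}
For all $\alpha,\eps\in(0,1)$ we have $N(\alpha,\eps)\le C\ln H(\alpha,\eps)$.
\end{proposition}

\subsection{The degree of the boundary}

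Lower bounds for semidefinite lifts in terms of algebraic degree were obtained
in \cite{GPT,FSD}. We follow that idea, using this special case of effective
quantifier elimination.

\begin{theorem}\label{qe}\cite[Part I, Theorem 1.2]{Re}
There is an absolute integer constant $C_0\ge2$ with the following property.
If $\Phi(z,y,v)$ is a real polynomial of degree at most four, with
$v\in\mathbb{R}^S$ and $S\ge1$, then the set
$\{(z,y):\Phi(z,y,v)=0\text{ for some }v\}$ is a Boolean combination of sign
conditions on at most $C_0^S$ polynomials of degree at most $C_0^S$.
\end{theorem}

Suppose that $\mathcal{K}$ has a lift of size $S$. A point $(z,y)$ lies in
$\mathcal{K}$ if and only if there are real $n_i\times n_i$ matrices $G_i$ for
which the tuple $\bigl(G_iG_i^T-M_i(z,y,0)\bigr)_i$ belongs to the range of
the linear map $u\mapsto\bigl(M_i(0,0,u)-M_i(0,0,0)\bigr)_i$. The squared
distance of the tuple from this subspace is a polynomial of degree at most
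four in $z$, $y$ and the $S$ entries of the $G_i$. So Theorem \ref{qe} applies
to $\mathcal{K}$.

Let $P$ be the product of the nonzero polynomials that it provides. Where $P$
does not vanish, all the signs are locally constant. Thus $P$ vanishes on the
boundary of $\mathcal{K}$, and if (\ref{err}) holds, then
\begin{equation}\label{alg}
P(z,r(z))=0\ \text{ for }z>0,\qquad P\ne0,\qquad\deg P\le D,
\end{equation}
with $D=C_0^{2S}$.

\subsection{Approximation by algebraic functions}

We have to bound $D$ from below. Related estimates for polynomials on
exponential curves, with a Diophantine dependence on the exponent, can be
found in \cite{CP}. We use the following inequality of M\"untz type.

\begin{lemma}\label{muntz}
Let $\Lambda\ge1$ and $0<\delta\le1$, and let
$\lambda_1,\dots,\lambda_I\in[0,\Lambda]$ have mutual distances at least
$\delta$. If
$\varphi(t)=\sum_{i=1}^{I}\sum_{j=0}^{J-1}c_{ij}t^{\lambda_i}(\ln t)^j$, then
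\[
\max_{i,j}|c_{ij}|\le(9\Lambda/\delta)^{IJ}\sup_{0<t\le1}|\varphi(t)|.
\]
\end{lemma}

\begin{proof}
Denote the supremum by $\|\varphi\|$. The rational function
\[
R(s)=\sum_{i,j}\frac{(-1)^jj!\,c_{ij}}{(s+\lambda_i)^{j+1}}
\]
equals $\int_0^1t^{s-1}\varphi(t)\,dt$ on the line $\operatorname{Re}s=1$, so
it is bounded there by $\|\varphi\|$. The function
\[
R(s)\prod_{l=1}^I\left(\frac{s+\lambda_l}{s-2-\lambda_l}\right)^{J}
\]
has the same modulus on that line, is holomorphic for
$\operatorname{Re}s\le1$, and vanishes at infinity. By the maximum principle
it is bounded by $\|\varphi\|$ in this half-plane. On the circle
$|s+\lambda_i|=\delta/2$ we have $|s+\lambda_l|\ge\delta/2$ and
$|s-2-\lambda_l|\le9\Lambda/2$ for all $l$. Hence
$|R|\le(9\Lambda/\delta)^{IJ}\|\varphi\|$ on the circle, and Cauchy's formula
for the Laurent coefficients at $-\lambda_i$ gives the result.
\end{proof}

\begin{proposition}\label{low}
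Let $0<\eps\le\mu$ and let $D\ge2$ be an integer. If a real function $r$ and a
real polynomial $P$ satisfy (\ref{err}) and (\ref{alg}), then
$H(\alpha,\eps)\le CD^6$.
\end{proposition}

\begin{proof}
Replacing $\alpha$, $r(z)$ and $P(z,y)$ by $1-\alpha$, $zr(1/z)$ and
$z^DP(1/z,y/z)$ preserves the hypotheses and the value of $H$. So we may
assume $\alpha=\mu$. On $(0,1]$ we have $|r(z)-z^\alpha|\le2\eps\le1$.

\emph{Step 1: $1/\mu\le CD^6$.} Let $K=(D+1)^2$. If $\eps>1/(8K)$, then
$1/\mu\le1/\eps<8K$. Otherwise put $z_k=(k/K)^{1/\alpha}$ and $y_k=r(z_k)$ for
$1\le k\le K$. Then
\[
\frac1{2K}\le|y_k-y_l|\le1\quad(k\ne l),\qquad
\frac{z_{k+1}}{z_k}\ge e^{1/(\alpha K)}.
\]
The square matrix $(z_k^iy_k^j)$, with rows $k$ and columns $(i,j)$,
$0\le i,j\le D$, is singular by (\ref{alg}). We expand its determinant by
Laplace's rule along the groups of columns with the same $i$. This gives
\[
0=\sum\pm\prod_{i=0}^{D}\Bigl(\prod_{k\in I_i}z_k\Bigr)^{i}\
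\prod_{i=0}^{D}\ \prod_{\substack{k,l\in I_i\\k<l}}(y_l-y_k),
\]
where the sum runs over the ordered partitions $(I_0,\dots,I_D)$ of
$\{1,\dots,K\}$ into sets of $D+1$ elements. There are at most $K^K$ terms,
and in each of them the factor that contains the $y_k$ has modulus between
$(2K)^{-KD/2}$ and $1$.

The factor that contains the $z_k$ is largest for the partition into
consecutive increasing blocks. For any other partition it is smaller by a
factor of at least $e^{1/(\alpha K)}$, as one sees by exchanging two indices
that are out of order. The sum can vanish only if
$e^{1/(\alpha K)}\le K^K(2K)^{KD/2}$, and this gives the claim.

\emph{Step 2: a first bound for $\eps$.} Choose integers $1\le q\le D$ and $p$
that minimize $|q\alpha-p|$, and write $\xi=q\alpha-p$ and $\delta=|\xi|$. We
have $0\le p\le q$ and $|\alpha-p/q|\le\delta\le1/2$. By Step 1, it is enough
to prove that
\begin{equation}\label{goal}
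\ln(1+\delta/\eps)\le CD^6,
\end{equation}
and we may assume $\delta>0$.

Normalize $P$ so that its largest coefficient has modulus one. Then
$|\partial_yP|\le e^{CD}$ for $0<z\le1$ and $|y|\le2$, and therefore
$|P(z,z^\alpha)|\le e^{CD}\eps$ on $(0,1]$. The exponents $i+j\alpha$,
$0\le i,j\le D$, lie in $[0,2D]$ and have mutual distances at least $\delta$.
Lemma \ref{muntz} with $J=1$ gives $1\le(18D/\delta)^Ke^{CD}\eps$, and so
\begin{equation}\label{first}
\ln(1/\eps)\le CD^2\ln(D/\delta).
\end{equation}

\emph{Step 3: small values of $\delta$.} Define
\[
G(t)=\frac{t\,\bigl(r(t^q)-t^p\bigr)}{\xi},\qquad
Q(t,y)=t^DP\bigl(t^q,\,t^p+\xi y/t\bigr).
\]
Then $Q$ is a nonzero polynomial, of degree at most $2D^2$ in $t$ and at most
$D$ in $y$, and $Q(t,G(t))=0$. For $0<t\le1$, Taylor's formula gives
$|t^\xi-1-\xi\ln t|\le\frac12\delta^2t^{-1/2}\ln^2t$. Since
$t^{1/2}\ln^2t\le4$, we obtain
\[
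\bigl|G(t)-t^{p+1}\ln t\bigr|\le\eta:=\frac{2\eps}{\delta}+2\delta,
\qquad0<t\le1.
\]

We claim that $\eta\ge e^{-CD^4}$, and to prove this we may assume $\eta\le1$.
Normalize $Q$ as we did $P$. As in Step 2, the function
$\varphi(t)=Q(t,t^{p+1}\ln t)$ is bounded by $e^{CD}\eta$ on $(0,1]$. Distinct
monomials $t^iy^j$ of $Q$ give distinct terms $t^{i+(p+1)j}(\ln t)^j$ of
$\varphi$, and the exponents are integers in $[0,4D^2]$. Lemma \ref{muntz},
with separation $1$, yields
\[
1\le(36D^2)^{(4D^2+1)(D+1)}e^{CD}\eta,
\]
and the claim follows.

Consequently, either $\eps/\delta\ge e^{-CD^4}$ or $\delta\ge e^{-CD^4}$. In
the first case (\ref{goal}) is immediate. In the second case it follows from
(\ref{first}).
\end{proof}

\subsection{The optimal order}

Proposition \ref{low} with $D=C_0^{2S}$ gives $\ln H\le CS(\alpha,\eps)$.
Combining this with Proposition \ref{up}, we obtain our second main result.

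\begin{theorem}\label{main}
There are absolute constants $c_1,c_2>0$ such that, for all $\alpha\in(0,1)$
and $0<\eps\le\min(\alpha,1-\alpha)$,
\[
c_1\ln H(\alpha,\eps)\le S(\alpha,\eps)\le4N(\alpha,\eps)
\le c_2\ln H(\alpha,\eps).
\]
\end{theorem}

\begin{corollary}
If $\alpha\in(0,1)$ is irrational and not a Liouville number, then
$N(\alpha,\eps)$ and $S(\alpha,\eps)$ have exact order $\ln\ln(1/\eps)$ as
$\eps\to0$. For every irrational $\alpha\in(0,1)$, the same is true along a
sequence $\eps_k\to0$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{upper}. In the first case there are $c,m>0$
such that $|\alpha-p/q|\ge cq^{-m}$ for all $p,q$. Hence
\[
H(\alpha,\eps)\ge\ln(1/\eps)+\ln c+\min_{q\ge1}(q-m\ln q).
\]
In the second case, let $q_k$ be the denominators of the continued fraction
convergents of $\alpha$, and let $\eps_k=e^{-q_k}$. For $q<q_k$ we have
$|q\alpha-p|\ge1/(2q_k)$, by the best approximation property of convergents.
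It follows that $H(\alpha,\eps_k)\ge q_k-\ln(2q_k^2)$. In both cases Theorem
\ref{main} gives the lower bound.
\end{proof}

The first case covers almost every $\alpha$ and every irrational algebraic
exponent.

\section{Conclusions}\label{sec5}

We have shown that the scaling symmetry of the SE trapezoidal rule allows its
step to be halved by operations that are monotone and concave on operators.
For each fixed exponent in $(0,1)$ this gives semidefinite approximations of
doubly logarithmic size, with no assumption on the dimension or on the spectra.
For $\eps\le\mu$ the least number of $2\times2$ block inequalities has order
$\ln H(\alpha,\eps)$. The exact description of rational powers and the
trapezoidal construction, combined by linear interpolation in the exponent,
are therefore optimal up to a constant factor.

The gain is asymptotic. The constants in (\ref{size}) have not been optimized,
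the coefficients are real numbers that depend on $\alpha$ and $\eps$, and we
have not studied the conditioning of the resulting programs. Optimality refers
to the number of $2\times2$ blocks, or to the total number of entries
$\sum n_i^2$. For the total order $\sum n_i$ of a scalar lift, Theorem
\ref{main} gives only a lower bound of order $\sqrt{\ln H}$, and we claim no
optimality in that measure.

\end{document}
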